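\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\us}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\Dir}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\psorm}{p_{\mathrm{SORM}}}
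\numberwithin{equation}{section}

\title{Geometry-informed annealed importance sampling for rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the probability of a Gaussian rare event in $\R^{d+1}$ from its instanton, the boundary curvature there, and membership tests. For the GeoIS method of Wang, Katsevich and Tong, the relative mean-squared error (MSE) is controlled only on a high-probability event, and the bound grows exponentially in a geometric parameter $\eps^2$. When the boundary derivatives are bounded, $\eps^2$ is of order $d^2/\la$, where $\la$ measures rarity. Under the same hypotheses, and given an upper bound for this parameter, we construct an unbiased estimator, \textbf{GeoAIS}, whose error bound needs no localization. If $\eps^2\le\max(1,c_0d)$ for an absolute constant $c_0$, its relative MSE is $\mathcal O(\eps^4/N)$. The expected number of tests is $\mathcal O(N+\eps^4)$, plus a logarithmic term when $\eps<1$. For bounded derivatives we prove a matching lower bound: if $\log\la\le d\le c\la$ and $C\log\la\le N\le cd^3$, the minimax relative MSE with $N$ adaptive tests is of exact order $\min\{1,d^4/(\la^2N)\}$. On the same class, when $d\le c\la$ and $d^2/\la$ is large, importance sampling from any proposal determined by the instanton and curvature needs $\exp(cd^2/\la)$ samples.
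\end{abstract}

\section{Introduction}
Many failure probabilities in engineering and finance are the Gaussian measure $p=\pi(D)$ of a set $D\subset\R^{d+1}$ far from the mean. Deciding whether a point lies in $D$ usually requires a simulation, so the cost of an estimator is the number of such \emph{membership tests}. Suppose $D$ has a unique most likely point, called the instanton. An affine change of variables puts it at the origin and gives
\[
\pi=\mathcal N\bigl((0_d,-1),\la^{-1}I_{d+1}\bigr),
\]
where $\la\gg1$ measures rarity. Near the origin, $D$ is the region above a graph $t=\phi(x)$. Replacing $\phi$ by its quadratic Taylor polynomial leads to the second-order reliability method (SORM)~\cite{breitung},
\begin{equation}\label{eq:sorm}
p\approx\psorm=\frac{e^{-\la/2}}{\sqrt{2\pi\la\det H}},\qquad H=I_d+\nabla^2\phi(0_d).
\end{equation}
For boundaries with bounded derivatives and $d^2\ll\la$, the relative error of~\eqref{eq:sorm} is in general of order $d^2/\la$~\cite{KKrare}. Sampling is therefore most needed when $d^2/\la$ is not small.

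\paragraph{Importance sampling in the pre-asymptotic regime.}
Wang, Katsevich and Tong~\cite{WKT} address this regime with GeoIS, an importance sampling (IS) method. Its proposal is Gaussian along the quadratic boundary and exponential on either side of it, with weight $w$ on the upper side. Their main result~\cite[Proposition~2.6]{WKT} is non-asymptotic. For uniformly bounded geometry and $d/\la\to0$, it bounds the relative mean-squared error (MSE) from $N$ samples by
\begin{equation}\label{eq:old}
\frac1N\left(w^{-1}-1+\frac{C\,e^{Cd^2/\la}\,d/\sqrt\la}{w(1-w)}\right)+Ce^{-c\la}
\end{equation}
on an event of probability at least $1-Ne^{-c\la}$. This guarantee has two limitations. It does not bound the variance of the estimator that is actually run. Also, although its hypotheses allow $d$ to be nearly as large as $\la$, the bound grows exponentially once $d$ passes $\sqrt\la$.

\paragraph{Prior work in our setting.}
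Li, Reimann, Schorlepp and Stadler~\cite{LRSS} independently introduced essentially the same proposal. They tune it to obtain a localized coefficient of variation of order $\la^{-1/4}$, in fixed dimension. Katsevich and Katsevich~\cite{KKlaplace} go beyond $d^2\ll\la$ for Laplace integrals with an interior minimum, using derivatives of increasingly high order at the minimizer. Methods that pass through a sequence of intermediate distributions are well established in reliability analysis~\cite{aubeck,PPS}.

Complexity bounds for annealing are known in neighboring settings. They cover Gaussian volumes of convex bodies containing the unit ball~\cite{CV}, and normalizing constants estimated with Langevin dynamics~\cite{ARW,GLL,GTC}. For instance, for well-conditioned log-concave densities and fixed accuracy, $\tilde{\mathcal O}(d^{4/3})$ gradient queries suffice and $d^{1-o(1)}$ are necessary~\cite{GLL}. These results need convexity of the set or gradients away from the instanton, and we assume neither. To our knowledge,~\eqref{eq:old} is the best existing guarantee for instanton-based sampling in high dimensions.

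\paragraph{Our method and theoretical guarantees.}
Our estimator, GeoAIS, writes $p$ as a $d$-dimensional Gaussian integral plus a small remainder. The integrand cannot be evaluated, but one membership test compares it with any given number. We round its logarithm to a randomly shifted grid and run annealed IS on the rounded function.

Let $\eps$ be a known upper bound on $\la^{-1/2}$ and on the three geometric parameters $\eps_2,\eps_3,\eps_4$ of~\cite{WKT}; see~\eqref{eq:eps}. If the weighted boundary derivatives are bounded by one, then $\eps=d/\sqrt\la$ is a valid choice. Under the hypotheses of~\cite{WKT}, Theorem~\ref{thm:upper} shows that GeoAIS is unbiased and that
\begin{equation}\label{eq:new}
\E\left[\left(\frac{\hat p_N}{p}-1\right)^2\right]\lesssim\frac{\eps^4}{N}\qquad\text{whenever }\eps^2\le\max(1,c_0d),
\end{equation}
where $c_0$ is an absolute constant. The expected number of tests is $\mathcal O(N+\eps^4)$ for $\eps\ge1$, with an extra term $\mathcal O(\lceil N/d\rceil\log(1/\eps))$ for $\eps<1$. Outside the range in~\eqref{eq:new}, our bound is exponential in $\eps^2$, like that of~\cite{WKT}, but it still needs no localization.

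We also prove two lower bounds, both for boundaries with derivatives bounded by one and for $d\le c\la$. Theorem~\ref{thm:lower} shows that any algorithm using $N\le cd^3$ adaptive tests has worst-case relative MSE at least of order $\min\{1,d^4/(\la^2N)\}$. This matches~\eqref{eq:new} up to a constant once $d\ge\log\la$ and $N\ge C\log\la$. Proposition~\ref{prop:fixed} shows that for large $d^2/\la$, IS with a proposal determined by the instanton and $H$ needs $\exp(cd^2/\la)$ samples in the worst case.

\subsection{Theoretical significance}
For bounded geometry, the number of tests needed for a fixed relative accuracy drops from $\exp(Cd^2/\la)$ to $\mathcal O((d^2/\la)^2)$ throughout $\sqrt\la\le d\le c\la$. By Proposition~\ref{prop:fixed}, no sharper analysis of GeoIS could give this. Moreover, the root of~\eqref{eq:new} is $(d^2/\la)/\sqrt N$. So the quantity that measures the SORM error when it is small continues to govern the sampling error when it is large.

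\paragraph{Our analysis.}
The building blocks are classical. We use exact integration in the normal direction~\cite{HR}, sampling outside a sphere~\cite{harbitz}, dithered quantization~\cite{schuchman}, annealed IS~\cite{jarzynski,neal}, and preconditioned Crank--Nicolson (pCN) moves~\cite{CRSW}. For $\eps\le1$ we use antithetic pairs, whose effect in small-noise problems is analyzed in~\cite{GLM}. The geometric framework, including the split into an inner ball, an annulus and a tail, comes from~\cite{WKT}.

The main work is to show that $\mathcal O(\eps^4)$ annealing steps, each costing $\mathcal O(1)$ tests on average, give a bounded relative second moment. For this we need pCN moves with time step of order $\eps^{-2}$. The usual approach bounds the acceptance probability at every point~\cite{ALPW}, and our derivative estimates allow that only for the smaller step $1/(\eps\sqrt d)$. We show instead that the points where the larger step is likely to be rejected have measure at most $e^{-C\eps^2}$, with $C$ as large as we like. A conductance argument in the style of~\cite{LS} then gives a weak Poincar\'e inequality (see~\cite{ALPWweak} for this notion), and a rough a priori $L^4$ bound absorbs its defect.

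\paragraph{Limitations.}
Unlike GeoIS, our method needs the input $\eps$ and uses a random number of tests. We have not optimized the absolute constants, and we report no numerical experiments.

\subsection*{Organization}
Section~\ref{sec:main} gives the setting, the algorithm and the main results. Section~\ref{sec:regimes} applies the upper bound in four settings. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclude} concludes. Appendix~\ref{app:taylor} contains the Taylor and tail estimates.

\subsection*{Notation}
We write $\gamma=\mathcal N(0_d,I_d)$ and $\mu(f)=\int f\,d\mu$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a multilinear form, and $\|\cdot\|_F$ is the Frobenius norm. For a $j$-linear form $T$, let $\|T\|_H$ be the supremum of $|T[v_1,\dots,v_j]|$ over $\|H^{1/2}v_i\|\le1$. For symmetric forms this agrees with the norm used in~\cite{WKT}. The letters $c,C$ and the constants in $\lesssim$, $\asymp$ and $\mathcal O$ are positive and absolute, unless stated otherwise.

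\section{Main results}\label{sec:main}

\subsection{Set-up}\label{sec:setup}
Throughout, $\la\ge2(d+1)$, $\pi=\mathcal N((0_d,-1),\la^{-1}I_{d+1})$, and $p=\pi(D)$ for a Borel set $D\subset\R^d\times\R$. These are the normalized coordinates of~\cite[Section~2.1]{WKT}. The function $\phi$ satisfies $\phi(0_d)=0$, $\nabla\phi(0_d)=0_d$ and $H=I_d+\nabla^2\phi(0_d)\succ0$. Its quadratic Taylor polynomial is $\hat\phi(x)=\frac12x^\top(H-I_d)x$.

\begin{definition}[Local and exterior regions]
Define $R,\kappa>0$ by
\begin{equation}\label{eq:R}
R^2=\la\kappa^2=36\,d\log(\la/d)+24\,(1\vee\log\det H).
\end{equation}
Let $\us_r=\{x:\|H^{1/2}x\|\le r\}$ and $\tau_j(r)=\sup_{x\in\us_r}\|\nabla^j\phi(x)\|_H$, and set
\[
D_\kappa=\{(x,t):x\in\us_\kappa,\ t\ge\phi(x)\},\qquad E=\{(x,t):\|x\|^2+(1+t)^2\ge1+\kappa^2/3\}.
\]
\end{definition}

\begin{assumption}[Local boundary]\label{as:local}
The function $\phi$ is $C^4$ on a neighborhood of $\us_\kappa$, and $\kappa\tau_3(\kappa)\le1/2$. For $x\in\us_\kappa$ and $t\le\phi(x)+\kappa^2/4$, we have $(x,t)\in D$ if and only if $t\ge\phi(x)$.
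\end{assumption}

\begin{assumption}[No return]\label{as:return}
Every $(x,t)\in D$ with $x\notin\us_\kappa$ lies in $E$.
\end{assumption}

The parameters of~\cite{WKT} are $\eps_2=\tau_2(0)d/\sqrt\la$, $\eps_3=\tau_3(0)d/\sqrt\la$ and $\eps_4=\sqrt{\tau_4(\kappa)}\,d/\sqrt\la$. Our algorithm takes as input any number
\begin{equation}\label{eq:eps}
\eps\ge\max\{\eps_2,\eps_3,\eps_4,\la^{-1/2}\}.
\end{equation}

\begin{remark}[Relation to the hypotheses of GeoIS]\label{rk:hyp}
The hypotheses of~\cite[Proposition~2.6]{WKT} imply Assumptions~\ref{as:local} and~\ref{as:return}. Indeed,~\eqref{eq:R} is the lower limit for an admissible radius there, and the other admissibility conditions persist when the radius decreases. So if any radius is admissible, then ours is, and it gives the smallest $\eps_4$. Assumption~\ref{as:local} then follows from admissibility and the strip and one-sidedness conditions. Assumption~\ref{as:return} follows from~\cite[Lemma~C.2]{WKT}.
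\end{remark}

\subsection{Reduction to a Gaussian integral and the GeoAIS algorithm}\label{sec:alg}
Let $B=\{z\in\R^d:\|z\|\le R\}$ and $B_0=\{z:\|z\|^2\le16d\}$. Note that $R^2>24d$, since $\la>2d$. For $z\in B$, write $x=x(z)=(\la H)^{-1/2}z\in\us_\kappa$. Define
\begin{equation}\label{eq:g}
\Psi(t)=\log\frac{\bar\Phi(\sqrt\la)}{\bar\Phi(\sqrt\la(1+t))},\qquad g(z)=\Psi(\phi(x))-\la\hat\phi(x),\qquad p_0=\frac{\bar\Phi(\sqrt\la)}{\sqrt{\det H}}.
\end{equation}

\begin{lemma}[Reduction]\label{lma:reduction}
Under Assumptions~\ref{as:local} and~\ref{as:return}, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\pi(D_\kappa)=p_0\I$, where $\I=\int_Be^{-g}\,d\gamma$. The sets $D$ and $D_\kappa$ agree outside $E$.
\item $g(z)\ge-a(z)$ on $B$, where $a(z)=1+\|z\|^2/12$.
\item At most one membership test for $D$ is needed to decide whether a given point lies in $D_\kappa$, or whether $g(z)\le y$ for given $z\in B$ and $y\in\R$.
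\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:prelim}. By (a),
\begin{equation}\label{eq:split}
p=p_0\I+\int_E(\1_D-\1_{D_\kappa})\,d\pi.
\end{equation}
The last term is small, and we estimate it by sampling from $\pi$ conditioned on $E$. To estimate $\I$ we use three tools.

\paragraph*{Random rounding.}
Let $\eta>0$ and let $U$ be uniform on $[0,1]$. Denote by $[y]_\eta$ the point of the grid $\eta(U+\mathbb Z)$ nearest to $y$, with ties broken downward. Since $[y]_\eta-y$ is uniform on $[-\eta/2,\eta/2]$,
\begin{equation}\label{eq:round}
\E\,[y]_\eta=y,\qquad\beta_\eta\,\E e^{-[y]_\eta}=e^{-y},\qquad\beta_\eta:=\frac{\eta/2}{\sinh(\eta/2)}.
\end{equation}
Starting from a guess $y_0$, doubling followed by bisection finds $[y]_\eta$ with
\begin{equation}\label{eq:search}
\mathcal O\bigl(\log(2+|y-y_0|/\eta)\bigr)
\end{equation}
comparisons of $y$ with chosen numbers. We use $y_0=0$ unless stated otherwise.

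\paragraph*{Envelope sampling.}
For $S\subseteq B$, draw independent $Z\sim\gamma$ and $Y\sim\Exp(1)$, and set
\begin{equation}\label{eq:env}
\Xi(S)=e^{a(Z)}\,\1\{Z\in S,\ g(Z)\le Y-a(Z)\}.
\end{equation}
This takes at most one test. Since $g+a\ge0$, we have $\E\,\Xi(S)=\int_Se^{-g}\,d\gamma$.

\paragraph*{Annealing.}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,16]$ and to $0$ on $[24,\infty)$. Let $V(z)=\chi(\|z\|^2/d)\,g(z)$, extended by zero outside $B$. One test also compares $V(z)$ with any number. With the absolute constants $C_1$ of Lemma~\ref{lma:geom} and $A$ of Proposition~\ref{prop:ais}, set $L=C_1\eps$ and
\begin{equation}\label{eq:params}
\delta=\frac1{AL^2},\qquad s=\sqrt{1-e^{-2\delta}},\qquad K=\lceil A^3L^4\rceil.
\end{equation}
One \emph{annealing run} draws a single grid shift $U$ and uses the function $h(z)=[V(z)]_1$ throughout. It starts at $z_0\sim\gamma$. For $k=1,\dots,K$, it draws $\xi_k\sim\gamma$ and sets
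\begin{equation}\label{eq:chain}
z_k'=e^{-\delta}z_{k-1}+s\xi_k,\qquad
z_k=\begin{cases}z_k'&\text{with probability }\frac12\min\bigl\{1,e^{-\frac kK(h(z_k')-h(z_{k-1}))}\bigr\},\\ z_{k-1}&\text{otherwise.}\end{cases}
\end{equation}
The search for $h(z_k')$ starts from the guess $h(z_{k-1})$. The run outputs $\beta_1W\1\{z_K\in B_0\}$, where
\begin{equation}\label{eq:W}
W=\exp\Bigl(-\frac1K\sum_{k=0}^{K-1}h(z_k)\Bigr).
\end{equation}

In Algorithm~\ref{alg:main}, $\gamma_B$ is $\gamma$ conditioned on $B$, and $c_0$ is the absolute constant fixed in~\eqref{eq:c0}. All samples and runs are independent, and in Case I each rounding uses a fresh grid shift. Sampling from $\gamma_B$ or from $\pi(\cdot\mid E)$ needs only a uniform direction and a truncated chi-square variable.

\begin{algorithm}[H]
\caption{GeoAIS for estimating $p=\pi(D)$}\label{alg:main}
\textbf{Input:} $d$, $\la$, $H$, a number $\eps$ as in~\eqref{eq:eps}, an integer $N\ge1$, and a membership test for $D$.
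\begin{enumerate}[itemsep=2pt]
\item Compute an estimate $\hat\I$ of $\I$.

\emph{Case I: $\eps\le1$.} Let $M=\lceil N/d\rceil$ and $\eta=\eps^2\sqrt{M/N}$. Draw $Z_i,Z_j'\sim\gamma_B$, let $h_i=[g(Z_i)]_\eps$, and set
\[
\hat\I=\gamma(B)\Biggl\{\frac1N\sum_{i=1}^N\bigl(\beta_\eps e^{-h_i}+h_i\bigr)-\frac1M\sum_{j=1}^M\frac{[g(Z_j')]_\eta+[g(-Z_j')]_\eta}{2}\Biggr\}.
\]
\emph{Case II: $1<\eps^2\le c_0d$.} Let $\hat\I$ be the average output of $\lceil N/\eps^4\rceil$ annealing runs, plus the average of $N$ copies of $\Xi(B\setminus B_0)$.

\emph{Case III: $\eps^2>\max(1,c_0d)$.} Let $\hat\I$ be the average of $N$ copies of $\Xi(B)$.
\item Draw $(X_i,T_i)\sim\pi(\cdot\mid E)$ for $i=1,\dots,N$, and return
\[
\hat p_N=p_0\hat\I+\frac{\pi(E)}N\sum_{i=1}^N(\1_D-\1_{D_\kappa})(X_i,T_i).
\]
\end{enumerate}
\end{algorithm}

\subsection{Error guarantee}

\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,C>0$ with the following property. Suppose $\la\ge2(d+1)$, Assumptions~\ref{as:local} and~\ref{as:return} hold, and $\eps$ satisfies~\eqref{eq:eps}. Then for every $N\ge1$ we have $\E\hat p_N=p$ and
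\begin{equation}\label{eq:main}
\E\left[\left(\frac{\hat p_N}p-1\right)^2\right]\le\frac CN\times\begin{cases}\eps^4,&\eps^2\le\max(1,c_0d),\\ e^{C\eps^2},&\text{otherwise.}\end{cases}
\end{equation}
The expected number of membership tests is at most
\begin{equation}\label{eq:cost}
C\bigl(N+\eps^4+\lceil N/d\rceil\log_+(1/\eps)\bigr).
\end{equation}
\end{theorem}

\paragraph*{Interpretation.}
The expectation in~\eqref{eq:main} is over all the randomness of the algorithm. There is no exceptional event, no remainder that persists as $N\to\infty$, and no upper limit on $N$. For the smallest $\eps$ allowed by~\eqref{eq:eps}, the condition $\eps^2\le c_0d$ reads
\[
\max\{\tau_2(0)^2,\ \tau_3(0)^2,\ \tau_4(\kappa),\ d^{-2}\}\,\frac d\la\le c_0.
\]
The term $\eps^4$ in~\eqref{eq:cost} exceeds $N$ only when $\eps^4/N>1$. Finally, $\hat p_N$ can be negative. Taking its positive part gives up unbiasedness but cannot increase the MSE.

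\subsection{Lower bounds}
Let $\mathcal C(d,\la)$ be the class of events satisfying Assumptions~\ref{as:local} and~\ref{as:return} with $\tau_2(0),\tau_3(\kappa),\tau_4(\kappa)\le1$. Consider randomized algorithms that are given $d,\la,H$ and choose membership tests adaptively. They may be biased. Define
\[
\mathfrak R_N(d,\la)=\inf_{\hat p}\ \sup_{D\in\mathcal C(d,\la)}\E\bigl[(\hat p/\pi(D)-1)^2\bigr],
\]
where the infimum is over algorithms using at most $N$ tests in expectation on each $D\in\mathcal C(d,\la)$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for $d\le c\la$ and integers $1\le N\le cd^3$,
\begin{equation}\label{eq:lower}
\mathfrak R_N(d,\la)\gtrsim\min\left\{1,\frac{d^4}{\la^2N}\right\}.
\end{equation}
If in addition $d\ge\log\la$ and $N\ge C\log\la$, then the two sides of~\eqref{eq:lower} are of the same order.
\end{theorem}

\begin{proposition}\label{prop:fixed}
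There are absolute constants $c,C>0$ with the following property. Suppose $d\le c\la$, $d^2/\la\ge C$ and $N\le\exp(cd^2/\la)$. For every probability density $\hat\pi$ on $\R^{d+1}$, there is $D\in\mathcal C(d,\la)$ with $H=I_d$ such that, for independent $U_1,\dots,U_N\sim\hat\pi$,
\[
\Pp\left(\frac1N\sum_{i=1}^N\frac{\pi(U_i)}{\hat\pi(U_i)}\1_D(U_i)\le\frac{\pi(D)}2\right)\ge\frac12.
\]
\end{proposition}

The proposition applies to GeoIS for every mixture weight, because that proposal depends on $D$ only through the instanton and $H$.

\section{Interpreting the guarantee in representative regimes}\label{sec:regimes}
The hypotheses of~\cite[Proposition~2.6]{WKT} are verified there in four settings, together with bounds on $\eps_2,\eps_3,\eps_4$; see Sections~3 and~4 and Appendices~A and~B of that paper. By Remark~\ref{rk:hyp}, Theorem~\ref{thm:upper} applies in each of them. The table uses the notation of~\cite{WKT}, and in this section constants may depend on the quantities held fixed there.

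\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Setting&Growth condition in~\cite{WKT}&Order of a valid $\eps^2$\\
\hline
Dilation&$d/\la_0\to0$&$d^2/\la_0$\\
Translation&$d(\log\ell)/\ell\to0$&$d^2/\ell$\\
Ellipsoid&$\la_0\ell^2\ge\eta dh^{-3}\log(e/h)$&$d^2/(\la_0\ell^2h^2)$\\
Portfolio&$\la_0\ge\eta d\,(1+\log d+\log(1+|\log z|))$&$d^2/(\la_0|\log z|)$\\
\hline
\end{tabular}
\end{center}

In the first two rows, the growth condition gives $\eps^2/d\to0$. In the last two, $0<h<1$ and $|\log z|$ is bounded below, so it gives $\eps^2\le c_0d$ once the constant $\eta$ is large enough. Thus the polynomial case of~\eqref{eq:main} covers all four settings. The localized GeoIS bound is exponential in the last column, while the global GeoAIS bound is its square divided by $N$.

For example, take bounded geometry and $d\asymp\la^{3/4}$. A fixed proposal needs $\exp(c\sqrt\la)$ samples in the worst case. For adaptive algorithms, order $\la$ tests are necessary and sufficient to reach a small fixed relative MSE.

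\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Section~\ref{sec:prelim} proves the reduction and states the geometric estimates. Section~\ref{sec:ais} analyzes one annealing run, and Section~\ref{sec:finish} combines the bounds.

\subsection{Set-up}\label{sec:prelim}
We use three standard facts. Let $\nu$ have density proportional to $e^{-\mathsf V}$ on $\R^d$, with $\nabla^2\mathsf V\succeq\varrho I_d$ for some $\varrho>0$. Then
\begin{align}
\Var_\nu(f)&\le\varrho^{-1}\nu(\|\nabla f\|^2),\label{eq:poincare}\\
\nu\bigl(e^{\theta(f-\nu(f))}\bigr)&\le e^{\theta^2L^2/(2\varrho)}\qquad\text{for $L$-Lipschitz $f$ and }\theta\in\R,\label{eq:herbst}\\
\nu(S^r)&\ge\Phi\bigl(\Phi^{-1}(\nu(S))+\sqrt\varrho\,r\bigr),\label{eq:iso}
\end{align}
where $S^r$ is the open $r$-neighborhood of a Borel set $S$. See~\cite{BrL}, \cite[Chapter~5]{BGL} and~\cite{BaL}, respectively. Inequality~\eqref{eq:poincare} also holds for such densities supported on a convex set.

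\begin{proof}[Proof of Lemma~\ref{lma:reduction}]
Taylor's theorem and $\kappa\tau_3(\kappa)\le1/2$ give
\begin{equation}\label{eq:gap}
|\phi(x)-\hat\phi(x)|\le x^\top Hx/12\le\kappa^2/12,\qquad x\in\us_\kappa.
\end{equation}

(a) Integrate over $t\ge\phi(x)$ and use $\|x\|^2/2+\hat\phi(x)=x^\top Hx/2$. This gives
\[
\pi(D_\kappa)=\bar\Phi(\sqrt\la)\int_{\us_\kappa}\Bigl(\frac\la{2\pi}\Bigr)^{d/2}e^{-\la\|x\|^2/2-\Psi(\phi(x))}\,dx=p_0\int_Be^{-g}\,d\gamma.
\]
A point of $D\setminus D_\kappa$ has $x\notin\us_\kappa$ by Assumption~\ref{as:local}, so it lies in $E$ by Assumption~\ref{as:return}. A point of $D_\kappa\setminus D$ has $t>\phi(x)+\kappa^2/4$. Since $\|x\|^2+2\phi(x)\ge0$ by~\eqref{eq:gap}, it satisfies $\|x\|^2+(1+t)^2\ge1+\|x\|^2+2t\ge1+\kappa^2/2$. So it also lies in $E$.

(b) Let $Y$ be exponential with mean $\la^{-1/2}$, and put $\mathsf m(v)=\E e^{-(v+Y)^2/2}$. Then
\[
\bar\Phi(\sqrt\la+v)=(2\pi\la)^{-1/2}e^{-\la/2-\sqrt\la v}\,\mathsf m(v).
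\]
With $\Lambda(v)=\log(\mathsf m(0)/\mathsf m(v))$, it follows that
\begin{equation}\label{eq:gsplit}
g=b+\Lambda(v),\qquad b(z):=\la(\phi-\hat\phi)(x),\qquad v(z):=\sqrt\la\,\phi(x).
\end{equation}
We have $\mathsf m\le1$, and $\mathsf m(0)\ge e^{-1/\la}$ by Jensen's inequality. Hence $\Lambda\ge-1$ and
\begin{equation}\label{eq:p0}
e^{-1}\psorm\le p_0\le\psorm.
\end{equation}
Also $|b(z)|\le\|z\|^2/12$ by~\eqref{eq:gap}. This proves (b).

(c) A point with $x\notin\us_\kappa$ is not in $D_\kappa$, so let $x\in\us_\kappa$. If $t\ge\hat\phi(x)+\kappa^2/12$, then $(x,t)\in D_\kappa$ by~\eqref{eq:gap}. Otherwise $t\le\phi(x)+\kappa^2/6$, and membership in $D_\kappa$ is equivalent to membership in $D$.

Next, $\Psi$ is continuous, strictly increasing and unbounded above. If $y+\la\hat\phi(x)$ is below its range, then $g(z)>y$. Otherwise $g(z)\le y$ if and only if $(x,\Psi^{-1}(y+\la\hat\phi(x)))\in D_\kappa$.
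\end{proof}

The next lemma contains everything else we need about the geometry. It is proved in Appendix~\ref{app:taylor}.

\begin{lemma}[Geometric estimates]\label{lma:geom}
There are absolute constants $C_1,C_2\ge1$ such that, under the hypotheses of Theorem~\ref{thm:upper},
\begin{equation}\label{eq:pbounds}
p/p_0\gtrsim e^{-C_2\eps^2},\qquad\pi(E)/p_0\lesssim\min\{\la^{-1},2^{-d}\}.
\end{equation}
Suppose also that $\eps^2\le d$, and let $\omega(z)=1\vee(\|z\|/\sqrt d)$. Then $g=g_3+g_4$ on $B$, where $g_3$ is a homogeneous cubic polynomial. For $j=0,1,2$,
\begin{align}
\|\nabla^jg\|&\lesssim\eps\,d^{(1-j)/2}\omega^8,&\|\nabla^jg_4\|&\lesssim\eps^2d^{-j/2}\omega^8\quad\text{on }B,\label{eq:gder}\\
\|\nabla^jV\|&\le C_1\eps\,d^{(1-j)/2}\quad\text{on }\R^d,&|\gamma(V)|&\lesssim\eps^2.\label{eq:Vder}
\end{align}
\end{lemma}

\subsection{Second moment and cost of an annealing run}\label{sec:ais}
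This subsection does not use the rare-event structure, and no constant in it depends on $d$.

\begin{proposition}\label{prop:ais}
There is an absolute constant $A$ with the following property. Let $L\ge1$, and let $V\in C^2(\R^d)$ have compact support and satisfy
\[
\|\nabla V\|\le L,\qquad\|\nabla^2V\|_F\le L,\qquad\|\nabla^2V\|\le\tfrac12.
\]
Let $h$ be any measurable function with $|h-V|\le1/2$. Define the chain and $W$ by~\eqref{eq:params}--\eqref{eq:W}, with $z_0\sim\gamma$. Then for bounded measurable $f$ and $1\le k\le K$,
\[
\E[Wf(z_K)]=\gamma(fe^{-h}),\qquad\E W^2\le3\,\gamma(e^{-h})^2,\qquad\E|V(z_k')-V(z_{k-1})|\lesssim1.
\]
\end{proposition}

We assume $A\ge512$, and the constants in the proof do not depend on $A$. Note that $\delta\le s^2\le2\delta$. For $0\le k\le K$, define the probability measures
\[
\mu_k\propto e^{-kh/K}\gamma,\qquad\nu_k\propto e^{-kV/K}\gamma.
\]
Then $e^{-1}\le d\mu_k/d\nu_k\le e$, and $\nu_k$ satisfies~\eqref{eq:poincare}--\eqref{eq:iso} with $\varrho=1/2$. We write $\|\cdot\|_{r,k}$ for the $L^r(\mu_k)$ norm.

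Let $(Q_r)_{r\ge0}$ be the Ornstein--Uhlenbeck semigroup. It is $\gamma$-reversible, and the proposal in~\eqref{eq:chain} has law $Q_\delta(z_{k-1},\cdot)$. Thus the transition kernel $P_k$ in~\eqref{eq:chain} is a lazy Metropolis kernel for $\mu_k$. It is self-adjoint on $L^2(\mu_k)$ with spectrum in $[0,1]$. Its Dirichlet form is $\Dir_k(u)=\mu_k(u(u-P_ku))$.

\paragraph{Size of one move.}
The first lemma shows that a move changes $V$ very little, except from a set of very small measure. It rests on the Gaussian change-of-variables formula, as in~\cite{ramer}.

\begin{lemma}\label{lma:drift}
Let $F=|Q_\delta V-V|/\delta$. Then $\nu_k(e^{F/2})\le e^{3L^2}$ for all $k$, and
\begin{equation}\label{eq:move}
\int|V(z')-V(z)|\,Q_\delta(z,dz')\le\tfrac1{16}+\delta F(z),\qquad z\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
The maps $z\mapsto z\pm\nabla V(z)$ are $C^1$ diffeomorphisms of $\R^d$, so
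\[
1=\int\det(I_d\pm\nabla^2V)\,e^{\mp z\cdot\nabla V-\|\nabla V\|^2/2}\,d\gamma.
\]
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the determinant is at least $e^{\pm\Delta V-L^2}$. Hence $\mathcal LV=\Delta V-z\cdot\nabla V$ satisfies $\gamma(e^{\pm\mathcal LV})\le e^{3L^2/2}$. Now $Q_\delta V-V=\int_0^\delta Q_r\mathcal LV\,dr$. Jensen's inequality and the invariance of $\gamma$ give $\gamma(e^F)\le2e^{3L^2/2}$.

By Jensen's inequality, $d\nu_k/d\gamma\le e^{-(k/K)(V-\gamma(V))}$. By~\eqref{eq:herbst}, this function has $L^2(\gamma)$ norm at most $e^{L^2}$. Cauchy--Schwarz then gives $\nu_k(e^{F/2})\le\sqrt2\,e^{7L^2/4}\le e^{3L^2}$.

Finally, by~\eqref{eq:poincare}, the standard deviation of $V$ under $Q_\delta(z,\cdot)$ is at most $sL\le\sqrt{2/A}\le1/16$. Its mean is $Q_\delta V(z)$, which proves~\eqref{eq:move}.
\end{proof}

\begin{lemma}[Weak Poincar\'e inequality]\label{lma:weak}
Let $\zeta=e^{-AL^2/80}$. For every bounded measurable $u$ and every $k$,
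\[
\delta\,\Var_{\mu_k}(u)\lesssim\Dir_k(u)+\zeta\|u\|_{4,k}^2.
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_k$. Let $\tilde P$ be the non-lazy Metropolis kernel for $\nu$ with proposal $Q_\delta$, and let $\tilde\Dir$ be its Dirichlet form. Set $\mathcal B=\{\delta F>1/16\}$. Lemma~\ref{lma:drift} gives
\[
\nu(\mathcal B)\le e^{3L^2-AL^2/32}\le\zeta^2.
\]
By~\eqref{eq:move}, $\tilde P$ rejects with probability at most $1/8$ from any point outside $\mathcal B$. By Pinsker's inequality, the proposals from $z$ and $\tilde z$ are within $\|z-\tilde z\|/(2s)$ in total variation. Therefore
\begin{equation}\label{eq:overlap}
\mathrm{TV}\bigl(\tilde P(z,\cdot),\tilde P(\tilde z,\cdot)\bigr)\le\tfrac12\qquad\text{if }z,\tilde z\notin\mathcal B\text{ and }\|z-\tilde z\|\le s/2.
\end{equation}

Let $\nu(S)\le1/2$. Define the flow $J(S)=\int_S\tilde P(z,S^c)\,d\nu=\int_{S^c}\tilde P(z,S)\,d\nu$ and the set
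\[
S_1=\{z\in S\setminus\mathcal B:\tilde P(z,S^c)<1/4\}.
\]
Then $\nu(S\setminus S_1)\le4J(S)+\zeta^2$. By~\eqref{eq:overlap}, every $z\in S_1^{s/2}\setminus(S\cup\mathcal B)$ has $\tilde P(z,S)\ge1/4$, so these points have measure at most $4J(S)$. Hence $\nu(S_1^{s/2}\setminus S_1)\le8J(S)+2\zeta^2$.

On the other hand, $\Phi'\gtrsim\Phi$ on $(-\infty,1]$, so~\eqref{eq:iso} gives $\nu(S_1^{s/2}\setminus S_1)\gtrsim s\,\nu(S_1)$. Combining these bounds gives $s\,\nu(S)\lesssim J(S)+\zeta^2$. Since also $s\,\nu(S)\le\nu(S)$,
\begin{equation}\label{eq:conduct}
s\,\nu(S)\lesssim J(S)+\min\{\zeta^2,\nu(S)\}.
\end{equation}

Let $f\ge0$ be bounded, with $\nu(f>0)\le1/2$. Apply~\eqref{eq:conduct} to $S=\{f^2>y\}$ and integrate over $y>0$. By Cauchy--Schwarz, the flows integrate to
\[
\frac12\iint|f(z)^2-f(z')^2|\,\nu(dz)\tilde P(z,dz')\le\sqrt{2\tilde\Dir(f)\,\nu(f^2)}.
\]
The last term of~\eqref{eq:conduct} integrates to at most $\int_0^\infty\min\{\zeta^2,\nu(f^4)/y^2\}\,dy=2\zeta\,\nu(f^4)^{1/2}$. Young's inequality now gives
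\[
s^2\nu(f^2)\lesssim\tilde\Dir(f)+\zeta\,\nu(f^4)^{1/2}.
\]
Apply this to $f=(u-u_*)_\pm$, where $u_*$ is a median of $u$ under $\nu$. Both functions satisfy $\tilde\Dir(f)\le\tilde\Dir(u)$, and $u_*^4\le2\nu(u^4)$. Therefore
\[
\delta\,\nu\bigl((u-u_*)^2\bigr)\lesssim\tilde\Dir(u)+\zeta\,\nu(u^4)^{1/2}.
\]

It remains to pass to $\mu_k$. We have
\[
\tilde\Dir(u)=\frac12\iint(u(z)-u(z'))^2\min\Bigl\{\frac{d\nu}{d\gamma}(z),\frac{d\nu}{d\gamma}(z')\Bigr\}\,\gamma(dz)Q_\delta(z,dz'),
\]
and $2\Dir_k(u)$ is the same expression with $\mu_k$ in place of $\nu$. The lemma follows from $e^{-1}\le d\mu_k/d\nu\le e$.
\end{proof}

\paragraph{A priori moment bounds.}
Let $G_k=d\mu_{k+1}/d\mu_k$ and $\ell_k=K\log G_k$. Then $W=\gamma(e^{-h})\prod_{k<K}G_k(z_k)$. For $j\in\{0,1,2\}$, define bounded nonnegative functions by
\[
u_0^{(j)}=1,\qquad u_{k+1}^{(j)}=P_{k+1}\bigl(G_k^{j-1}u_k^{(j)}\bigr).
\]
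By reversibility, $\mu_k\bigl(u_k^{(j)}G_k^jP_{k+1}f\bigr)=\mu_{k+1}\bigl(u_{k+1}^{(j)}f\bigr)$. Induction on $k$ therefore gives
\begin{equation}\label{eq:FK}
\E\Bigl[f(z_k)\prod_{i<k}G_i(z_i)^j\Bigr]=\mu_k\bigl(u_k^{(j)}f\bigr).
\end{equation}

\begin{lemma}\label{lma:rough}
For $\theta\ge0$ and $k<K$, we have $\mu_k(e^{\theta|\ell_k|})\lesssim e^{2\theta^2L^2}$. For $j\in\{0,1,2\}$ and $k\le K$, we have $\|u_k^{(j)}\|_{4,k}\le e^{CL^2}$.
\end{lemma}

\begin{proof}
Let $\bar h=h-\nu_k(V)$. By~\eqref{eq:herbst} and $d\mu_k/d\nu_k\le e$, we have $\mu_k(e^{\theta|\bar h|})\le2e^{1+\theta/2+\theta^2L^2}$. Also $\ell_k=-\bar h-K\log\mu_k(e^{-\bar h/K})$. Since $K\ge L$, Jensen's inequality gives
\[
\bigl|K\log\mu_k(e^{-\bar h/K})\bigr|\le K\log\mu_k(e^{|\bar h|/K})\le L\log\mu_k(e^{|\bar h|/L})\lesssim L.
\]
Thus $\mu_k(e^{\theta|\ell_k|})\lesssim e^{C\theta L+\theta^2L^2}\lesssim e^{2\theta^2L^2}$.

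For the second claim, drop the superscript and let $r_k=4K/k$, with $r_0=\infty$. Then $r_k\ge4$ and $1/r_{k+1}=1/r_k+1/(4K)$. The kernel $P_{k+1}$ is a contraction on every $L^r(\mu_{k+1})$. By H\"older's inequality and $|j-1+1/r_{k+1}|\le5/4$,
\[
\|u_{k+1}\|_{r_{k+1},k+1}\le\bigl\|G_k^{j-1+1/r_{k+1}}u_k\bigr\|_{r_{k+1},k}\le\mu_k\bigl(e^{5|\ell_k|}\bigr)^{1/(4K)}\|u_k\|_{r_k,k}\le e^{CL^2/K}\|u_k\|_{r_k,k}.
\]
Iterating from $\|u_0\|_{\infty,0}=1$ proves the claim.
\end{proof}

The bound $e^{CL^2}$ is as large as the factor we want to remove. We use it only in terms multiplied by $\zeta$, or after taking a logarithm.

\begin{proof}[Proof of Proposition~\ref{prop:ais}]
\emph{Mean.} Since $u_k^{(1)}\equiv1$, the first claim is~\eqref{eq:FK} with $j=1$.

\emph{Size of the moves.} By~\eqref{eq:FK} with $j=0$, Cauchy--Schwarz, and Lemmas~\ref{lma:drift} and~\ref{lma:rough},
\[
\E e^{F(z_k)/4}\le\|u_k^{(0)}\|_{2,k}\,\mu_k(e^{F/2})^{1/2}\le e^{CL^2}.
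\]
So $\delta\,\E F(z_k)\lesssim\delta L^2\le1$ by Jensen's inequality. The third claim follows from~\eqref{eq:move}.

\emph{Second moment.} Write $u_k=u_k^{(2)}$ and $\mathcal H_k=\|u_k\|_{2,k}^2+\Dir_k(u_k)$, so that $\mathcal H_0=1$. Since $y^2(2-y)\le1$ on $[0,1]$, the spectral theorem for $P_{k+1}$ gives
\begin{equation}\label{eq:energy}
\mathcal H_{k+1}\le\|G_ku_k\|_{2,k+1}^2=\mathcal H_k-\Dir_k(u_k)+\mu_k(\varphi u_k^2),\qquad\varphi:=G_k^3-1.
\end{equation}

We need three estimates on $\varphi$. By convexity and $K\ge L$, we have $|G_k^i-1|\le(L/K)e^{i|\ell_k|/L}$ for $i=1,3$. Lemma~\ref{lma:rough} and $\mu_k(G_k)=1$ therefore give
\[
\|\varphi\|_{4,k}\lesssim\frac LK,\qquad\mu_k(\varphi)=\mu_k\bigl((G_k-1)^2(G_k+2)\bigr)\lesssim\frac{L^2}{K^2}.
\]
Also, on the set $\{|\ell_k|\le AL^2\}$ we have $3|\ell_k|/K\le3\delta/A\le1$, and so $\varphi\le6\delta/A$. By Lemma~\ref{lma:rough} with $\theta=1$, the complement of this set has $\mu_k$-measure at most $Ce^{(2-A)L^2}\lesssim\zeta^4$.

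Let $m=\mu_k(u_k)$, $\bar u=u_k-m$ and $\sigma^2=\mu_k(\bar u^2)$. Expand the square, split the last term over the set above and its complement, and use H\"older's inequality:
\begin{align*}
\mu_k(\varphi u_k^2)&=m^2\mu_k(\varphi)+2m\,\mu_k(\varphi\bar u)+\mu_k(\varphi\bar u^2)\\
&\le C\frac{L^2}{K^2}m^2+C\frac LKm\sigma+\frac{6\delta}A\sigma^2+C\zeta\|u_k\|_{4,k}^2.
\end{align*}
Lemma~\ref{lma:weak} gives $\Dir_k(u_k)\ge c\delta\sigma^2-\zeta\|u_k\|_{4,k}^2$. Take $A\ge12/c$, substitute both bounds into~\eqref{eq:energy}, and maximize over $\sigma$. With Lemma~\ref{lma:rough} and $m^2\le\mathcal H_k$, we obtain
\[
\mathcal H_{k+1}\le\Bigl(1+\frac{CL^2}{\delta K^2}\Bigr)\mathcal H_k+C\zeta e^{CL^2}.
\]
Here $L^2/(\delta K)\le A^{-2}$. Moreover, $K\zeta e^{CL^2}\le2A^3L^4e^{-(A/80-C)L^2}$, which tends to zero as $A\to\infty$, uniformly in $L\ge1$. So for a large absolute constant $A$,
\[
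\mathcal H_{k+1}+1\le(1+1/K)(\mathcal H_k+1).
\]
Hence $\mathcal H_K\le2e-1<9$. By~\eqref{eq:FK}, $\E W^2/\gamma(e^{-h})^2=\mu_K(u_K)\le\sqrt{\mathcal H_K}\le3$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:upper}}\label{sec:finish}
With the constants of Lemma~\ref{lma:geom}, set
\begin{equation}\label{eq:c0}
c_0=\min\bigl\{1/(4C_1^2),\,1/(4C_2)\bigr\}.
\end{equation}
We will use the bound
\begin{equation}\label{eq:annulus}
\int_{B_0^c}e^{\|z\|^2/3}\,d\gamma\le e^{-16d/9}\int e^{4\|z\|^2/9}\,d\gamma=\bigl(3e^{-16/9}\bigr)^d\le e^{-d/2}.
\end{equation}
Step 2 of the algorithm uses at most $2N$ tests and is unbiased for the last term of~\eqref{eq:split}. So $\hat p_N$ is unbiased whenever $\hat\I$ is. Writing $q=p/p_0$, we then have
\begin{equation}\label{eq:total}
\E\bigl[(\hat p_N/p-1)^2\bigr]\le q^{-2}\Bigl(\Var(\hat\I)+\frac{(\pi(E)/p_0)^2}N\Bigr).
\end{equation}

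\paragraph{Case I: $\eps\le1$.}
By~\eqref{eq:Vder} and~\eqref{eq:herbst}, we have $\gamma(V^8)\lesssim\eps^8$ and $\gamma(e^{-4V})\lesssim1$. On $B_0$ we have $g=V$. On $B\setminus B_0$ we have $g^8\lesssim\eps^8d^4e^{\|z\|^2/3}$ by~\eqref{eq:gder}, and $e^{-4g}\lesssim e^{\|z\|^2/3}$ by Lemma~\ref{lma:reduction}(b). Since $\gamma(B)\ge1/2$, the bound~\eqref{eq:annulus} gives
\begin{equation}\label{eq:smallmom}
\gamma_B(g^8)\lesssim\eps^8,\qquad\gamma_B(e^{-4g})\lesssim1.
\end{equation}

Let $\Gamma$ and $\Gamma'$ be the first summands of the two averages defining $\hat\I$. By~\eqref{eq:round} and symmetry, $\E\Gamma=\gamma_B(e^{-g}+g)$ and $\E\Gamma'=\gamma_B(g)$. Thus $\E\hat\I=\I$.

We have $|e^{-y}-1+y|\le y^2(1+e^{-y})$ and $|1-\beta_\eps|\lesssim\eps^2$. Hence
\[
|\Gamma-1|\lesssim\bigl(g(Z_1)^2+\eps^2\bigr)\bigl(1+e^{-g(Z_1)}\bigr),
\]
and $\Var(\Gamma)\lesssim\eps^4$ by Cauchy--Schwarz and~\eqref{eq:smallmom}. Since $g_3$ is odd, $\Gamma'$ is within $\eta/2$ of $\frac12(g_4(Z_1')+g_4(-Z_1'))$. So~\eqref{eq:poincare} for $\gamma_B$ and~\eqref{eq:gder} give $\Var(\Gamma')\lesssim\eta^2+\eps^4/d$. By the choice of $M$ and $\eta$,
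\[
\Var(\hat\I)\lesssim\frac{\eps^4}N+\frac{\eta^2}M+\frac{\eps^4}{Md}\lesssim\frac{\eps^4}N.
\]
By~\eqref{eq:pbounds}, $q\gtrsim1$ and $\pi(E)/p_0\lesssim\la^{-1}\le\eps^2$. So~\eqref{eq:total} gives~\eqref{eq:main}.

For the cost, use~\eqref{eq:search}, Jensen's inequality and $\gamma_B(|g|)\lesssim\eps$. The expected number of tests is at most of order
\[
N+M\log\bigl(2+\eps^{-1}\sqrt{N/M}\bigr)\lesssim N+M\log(1/\eps).
\]

\paragraph{Case II: $1<\eps^2\le c_0d$.}
By~\eqref{eq:Vder} and~\eqref{eq:c0}, we have $\|\nabla V\|\le L$ and $\|\nabla^2V\|\le L/\sqrt d\le1/2$. In particular $\|\nabla^2V\|_F\le L$. So Proposition~\ref{prop:ais} applies, conditionally on the grid shift.

By~\eqref{eq:round} and Fubini's theorem, the output of a run has mean $\int_{B_0}e^{-V}d\gamma=\int_{B_0}e^{-g}d\gamma$. Hence $\E\hat\I=\I$. The second moment of the output is at most $3e\,\gamma(e^{-V})^2$. Since $V\ge-a$, the bound~\eqref{eq:annulus} gives $\gamma(e^{-V})\le\I+Ce^{-d/2}$. It also gives $\E\,\Xi(B\setminus B_0)^2\lesssim e^{-d/2}$. Therefore
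\[
\Var(\hat\I)\lesssim\frac{\eps^4}N\bigl(\I^2+e^{-d/2}\bigr).
\]
By~\eqref{eq:pbounds} and~\eqref{eq:c0}, $q\gtrsim e^{-d/4}$ and $\pi(E)/p_0\lesssim2^{-d}\lesssim q$. By~\eqref{eq:split}, $\I\le q+\pi(E)/p_0\lesssim q$. So~\eqref{eq:total} gives~\eqref{eq:main}.

By~\eqref{eq:search} and Proposition~\ref{prop:ais}, each $h(z_k')$ costs $\mathcal O(1)$ tests in expectation. The initial value $h(z_0)$ costs $\mathcal O(\log(2+\eps))$, because $\gamma(|V|)\le|\gamma(V)|+L\lesssim\eps^2$. A run therefore costs $\mathcal O(K)=\mathcal O(\eps^4)$, and the total is $\mathcal O(N+\eps^4)$.

\paragraph{Case III: $\eps^2>\max(1,c_0d)$.}
Here $\hat\I$ is unbiased and uses at most $N$ tests. We have $\E\,\Xi(B)^2\le\gamma(e^{2a})=e^2(3/2)^{d/2}$, and $d\le\eps^2/c_0$. So~\eqref{eq:pbounds} and~\eqref{eq:total} give~\eqref{eq:main}. This completes the proof.\qed

\section{Proofs of the lower bounds}\label{sec:lower}
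In this section $\eps^2=d^2/\la$ and $n=\lfloor d/3\rfloor$. With suitable constants, the hypotheses of both statements make $d$ and $\la/d$ larger than any given absolute constant. We use events whose boundary is a function of a random cubic form. The probability of such an event is sensitive to the overall scale of the form, while a membership test depends on only one linear measurement of it.

\subsection{A family of events}
Write $x=(x_1,x_2,x_3,x_4)$, where $x_1,x_2,x_3\in\R^n$ and $x_4$ holds the remaining $d-3n$ coordinates. For a trilinear form $T$ on $(\R^n)^3$, put $T[x]=T[x_1,x_2,x_3]$. Define
\[
\Omega=\{x:\|x_1\|,\|x_2\|,\|x_3\|\le1\},\qquad D_T=\{(x,t):x\in\Omega,\ \Psi(t)\ge\la T[x]\}.
\]
Let $Z_1,Z_2,Z_3$ be independent standard Gaussian vectors in $\R^n$, each conditioned to have norm at most $\sqrt\la$. Set
\[
\psi(T)=\log\E\,e^{-T[Z]/\sqrt\la}.
\]
This function is convex, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Let $\nu_T$ be the law of $Z=(Z_1,Z_2,Z_3)$ reweighted by $e^{-T[z]/\sqrt\la-\psi(T)}$.

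\begin{lemma}\label{lma:family}
There is an absolute $\alpha\in(0,1/4]$ such that the following hold for all $T$ in $\cK=\{T:\|T\|\le\alpha\}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $D_T\in\mathcal C(d,\la)$ with $H=I_d$, and $\pi(D_T)=\pi(D_0)e^{\psi(T)}$. Under $\pi(\cdot\mid D_T)$, the vector $\sqrt\la(x_1,x_2,x_3)$ has law $\nu_T$.
\item $\nu_T(\|z_i\|^2)\le2n$ for $i=1,2,3$, and $\|\nabla\psi(T)\|_F\le12n/\la$.
\item $\psi(T)\gtrsim\|T\|_F^2/\la$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\[
\frac{\Psi(t)}\la=t+\frac{t^2}2-\frac1\la\log\frac{\mathsf w(t)}{\mathsf w(0)},\qquad\mathsf w(t)=\int_0^\infty e^{-(1+t)y-y^2/(2\la)}\,dy.
\]
On $[-1/2,1/2]$, the function $\mathsf w$ is decreasing, bounded above and away from zero, and has four bounded derivatives, all uniformly in $\la\ge1$. So on this interval $\Psi/\la$ has slope at least $1/2$ and four uniformly bounded derivatives. Its inverse $\Theta$ is thus defined on $[-1/4,1/4]$, has four uniformly bounded derivatives there, and satisfies $|\Theta(y)|\le2|y|$.

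For $T\in\cK$, the set $D_T$ is the epigraph over $\Omega$ of $\phi(x)=\Theta(T[x])$. This function vanishes to third order at $0_d$, so $H=I_d$. By the chain rule, its derivatives of orders one to four have norm at most $C\alpha$ on $\Omega$. We choose $\alpha$ so that $C\alpha\le1$. Since $\la/d$ is large, $\kappa\le1/4$, and Assumption~\ref{as:local} follows.

Next, $|\phi(x)|\le2\alpha\|x_1\|\|x_2\|\le\|x\|^2/4$ on $\Omega$. So every $(x,t)\in D_T$ satisfies
\[
\|x\|^2+(1+t)^2\ge1+\|x\|^2+2\phi(x)\ge1+\|x\|^2/2,
\]
which gives Assumption~\ref{as:return}. Finally, given $x\in\Omega$, the conditional probability under $\pi$ that $t\ge\phi(x)$ is $\bar\Phi(\sqrt\la)e^{-\la T[x]}$. Substituting $z=\sqrt\la x$ proves the remaining claims.

(b) On the support of $\nu_T$, the Hessian of $T[z]/\sqrt\la$ has norm at most $2\alpha\le1/2$. So~\eqref{eq:poincare} holds for $\nu_T$ with $\varrho=1/2$. Changing the signs of any two of $z_1,z_2,z_3$ preserves $\nu_T$. Hence $z_i$ and $z_iz_j^\top$, for $i\ne j$, have mean zero. Applying~\eqref{eq:poincare} to each coordinate gives $\nu_T(\|z_i\|^2)\le2n$.

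For a trilinear form $S$, apply~\eqref{eq:poincare} entrywise three times:
\[
\nu_T\bigl(\|S[z_1,\cdot,\cdot]\|_F^2\bigr)\le2\|S\|_F^2,\qquad\nu_T\bigl(\|S[z_1,z_2,\cdot]\|^2\bigr)\le8\|S\|_F^2,\qquad\Var_{\nu_T}(S[z])\le48\|S\|_F^2.
\]
Each bound uses the previous one and its analogues for the other blocks. The second derivative of $\psi$ at $T$ in direction $S$ is $\Var_{\nu_T}(S[z])/\la$. Integrating along the segment from $0$ to $T$ gives $\|\nabla\psi(T)\|_F\le48\|T\|_F/\la$. It remains to note that $\|T\|_F\le n\|T\|\le n/4$.

(c) For $v\in\R^n$, rotation invariance lets us replace $v$ by $\|v\|(1,\dots,1)/\sqrt n$ in $\E e^{-v\cdot Z_3}$. Sign symmetry and Jensen's inequality then give
\[
\log\E e^{-v\cdot Z_3}=\log\E\prod_{j=1}^n\cosh\frac{\|v\|Z_{3,j}}{\sqrt n}\ge n\,\E\log\cosh\frac{\|v\|Z_{3,1}}{\sqrt n}\gtrsim\|v\|^2\,\1\{\|v\|\le\sqrt n\}.
\]
The last step uses $\log\cosh y\ge y^2/3$ for $|y|\le1$. It also uses $\E[Z_{3,1}^2\1\{|Z_{3,1}|\le1\}]\gtrsim1$, which holds because the conditioning removes probability at most $n/\la$.

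Take $v=T[Z_1,Z_2,\cdot]/\sqrt\la$. If $\|Z_1\|,\|Z_2\|\le2\sqrt n$, then $\|v\|\le n/\sqrt\la\le\sqrt n$. Jensen's inequality in $(Z_1,Z_2)$ gives
\[
\psi(T)\gtrsim\E\bigl[\|v\|^2\1\{\|Z_1\|,\|Z_2\|\le2\sqrt n\}\bigr]=\frac{\|T\|_F^2}\la\Bigl(\frac1n\E\bigl[\|Z_1\|^2\1\{\|Z_1\|\le2\sqrt n\}\bigr]\Bigr)^2.
\]
Since $4n\le\la$, the last expectation is at least $n-\E[(\chi_n^2)^2]/(4n)\ge n/4$.
\end{proof}

Now let $T_0=\vartheta\,\mathsf G/\sqrt n$, where $\mathsf G$ has $n^3$ independent standard normal entries. A union bound over nets of the three unit spheres gives $\E\|\mathsf G\|\lesssim\sqrt n$. So we can fix an absolute $\vartheta>0$ with $\Pp(2T_0\in\cK)\ge0.97$. For large $n$, also $\|T_0\|_F^2\ge\vartheta^2n^2/2$ with probability at least $0.97$.

By Lemma~\ref{lma:family}(b), the restriction of $\psi$ to the convex set $\cK$ has a $(12n/\la)$-Lipschitz extension to all trilinear forms. Let $\psi_*$ be the mean of this extension at $T_0$. By~\eqref{eq:poincare}, its standard deviation is $\mathcal O(\sqrt n/\la)=\mathcal O(\eps^2d^{-3/2})$. By Chebyshev's inequality and Lemma~\ref{lma:family}(c), there are absolute $c_1,C_3>0$ such that the event
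\begin{equation}\label{eq:good}
\mathcal G=\bigl\{2T_0\in\cK,\quad\psi(T_0)\ge c_1\eps^2,\quad|\psi(T_0)-\psi_*|\le C_3\eps^2d^{-3/2}\bigr\}
\end{equation}
has probability at least $0.9$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\eta=1/(30\sqrt N)$, $T_1=(1+\eta)T_0$ and $\Delta=c_1\eta\eps^2/4$. If $N\le cd^3$ with $c$ small, then $C_3\eps^2d^{-3/2}\le\Delta$. Convexity and $\psi(0)=0$ give $\psi(T_1)\ge(1+\eta)\psi(T_0)$. So on $\mathcal G$, both forms lie in $\cK$ and
\begin{equation}\label{eq:sep}
\psi(T_0)\le\psi_*+\Delta,\qquad\psi(T_1)\ge\psi_*+3\Delta.
\end{equation}

Take an algorithm from the definition of $\mathfrak R_N$. Run it with $H=I_d$ on $D_{T_i}$, and interrupt it if it requests more than $10N$ tests. The answer to a test at $(x,t)$ is determined by the linear measurement $T_i[x]=\langle T_i,x_1\otimes x_2\otimes x_3\rangle$. We compare the laws of these measurements for $i=0$ and $i=1$.

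Condition on the internal randomness and the earlier measurements. Split the new tensor $x_1\otimes x_2\otimes x_3$ into its projection on the span of the earlier ones and an orthogonal part. The projection contributes a known number, which is the same for both $i$. The orthogonal part, if nonzero, contributes a centered Gaussian whose standard deviations for $i=1$ and $i=0$ have ratio $1+\eta$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most
\[
10N\cdot\tfrac12\bigl((1+\eta)^2-1-2\log(1+\eta)\bigr)\le10N\eta^2=\tfrac1{90}.
\]
By Pinsker's inequality, their total variation distance is less than $0.1$.

Guess $i=1$ if the algorithm finishes with $\hat p>\pi(D_0)e^{\psi_*+2\Delta}$, and guess $i=0$ otherwise. For one value of $i$, this guess is wrong with probability at least $0.45$. We have $\Pp(\mathcal G^c)\le0.1$. By Markov's inequality, the probability that $\mathcal G$ holds and the algorithm is interrupted is at most $0.1$. So with probability at least $1/4$, the event $\mathcal G$ holds, the algorithm finishes, and the guess is wrong. In that case~\eqref{eq:sep} gives $|\hat p/\pi(D_{T_i})-1|\ge1-e^{-\Delta}$. Hence for some $T\in\cK$ the relative MSE on $D_T$ is at least
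\[
\tfrac14(1-e^{-\Delta})^2\gtrsim\min\{1,\eps^4/N\}.
\]
This proves~\eqref{eq:lower}.

For the reverse inequality, $\eps=d/\sqrt\la$ satisfies~\eqref{eq:eps} on all of $\mathcal C(d,\la)$, and $\eps^2\le c_0d$ if $c\le c_0$. Also $\log_+(1/\eps)\le\log\la\le d$. So by~\eqref{eq:cost}, GeoAIS with parameter $N'$ uses at most $C'(N'+\eps^4+\log\la)$ tests in expectation, for an absolute $C'$. Assume $N\ge6C'\log\la$. If also $N\ge3C'\eps^4$, take $N'=\lfloor N/(3C')\rfloor$ and apply~\eqref{eq:main}. Otherwise $\eps^4/N\gtrsim1$, and the estimator $\hat p=0$ has relative MSE equal to $1$.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}
As in~\cite{CD}, we show that the samples are likely to miss the region carrying most of the target mass. Let $T_0$ be independent of the samples, and define
\[
S_T=\Bigl\{z:\ \max_{i\le3}\|z_i\|^2\le300n,\quad-T[z]/\sqrt\la\ge c_1\eps^2/2\Bigr\}.
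\]
Say that a sample $(x,t)$ is a \emph{hit} if $\sqrt\la(x_1,x_2,x_3)\in S_{T_0}$.

For a fixed $z$ with $\max_i\|z_i\|^2\le300n$, the variable $T_0[z]/\sqrt\la$ is a centered Gaussian with variance $\mathcal O(\eps^2)$. So each sample is a hit with probability at most $e^{-c_2\eps^2}$, for an absolute $c_2>0$. If $N\le e^{c_2\eps^2/2}$ and $\eps$ is large, then with probability at least $0.9$ there is no hit.

On $\mathcal G$, Lemma~\ref{lma:family}(b), Markov's inequality and the formula for $\nu_{T_0}$ give
\[
\nu_{T_0}(S_{T_0}^c)\le0.02+e^{c_1\eps^2/2-\psi(T_0)}\le0.02+e^{-c_1\eps^2/2}\le0.05
\]
for large $\eps$. By Lemma~\ref{lma:family}(a), given such a $T_0$, the samples that are not hits contribute at most $0.05\,\pi(D_{T_0})$ to the estimator in expectation. Their contribution therefore exceeds $\pi(D_{T_0})/2$ with probability at most $0.1$.

So with probability at least $0.7$, the event $\mathcal G$ holds and the estimator is at most $\pi(D_{T_0})/2$. Some fixed $T\in\cK$ therefore has the required property.\qed

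\section{Conclusion and discussion}\label{sec:conclude}
Under the hypotheses used for GeoIS, and given a bound $\eps$ on the geometric parameters, adaptive membership tests yield an unbiased estimator with a global variance bound. For $\eps^2\le\max(1,c_0d)$, that bound is of order $\eps^4/N$. For bounded geometry it is minimax optimal in the ranges of Theorem~\ref{thm:lower}.

Three questions remain open. We do not know the optimal dependence on $\eps$ when $\eps^2$ is much larger than $d$. Our lower bound stops at $N$ of order $d^3$, the number of third derivatives of the boundary, and a smaller prefactor may be possible beyond that point. Finally, it would be useful to choose $\eps$ from a pilot run.

\appendix
\section{Taylor and Gaussian estimates}\label{app:taylor}
We prove Lemma~\ref{lma:geom}, using $b$, $v$ and $\Lambda$ from~\eqref{eq:gsplit}.

\subsection{Derivative bounds}
The function $b$ and its first two derivatives vanish at $0_d$. By the chain rule and~\eqref{eq:eps},
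\[
\|\nabla^3b(0_d)\|=\frac{\tau_3(0)}{\sqrt\la}\le\frac\eps d,\qquad\sup_B\|\nabla^4b\|=\frac{\tau_4(\kappa)}\la\le\frac{\eps^2}{d^2}.
\]
Let $g_3$ be the cubic Taylor polynomial of $b$, and let $b_4=b-g_3$. The quadratic form $\hat v(z)=\sqrt\la\,\hat\phi(x(z))$ has a Hessian of norm $\tau_2(0)/\sqrt\la\le\eps/d$. So on $B$, for $j=0,1,2$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|\nabla^j\hat v\|\le\eps\,d^{-j/2}\omega^2,\qquad\|\nabla^jg_3\|\le\eps\,d^{(1-j)/2}\omega^3,\qquad\|\nabla^jb_4\|\le\eps^2d^{-j/2}\omega^4.
\end{equation}

Now suppose $\eps^2\le d$. Since $v=\hat v+(g_3+b_4)/\sqrt\la$ and $\eps^2\le d\le\la$, we get $\|\nabla^jv\|\le3\eps\,d^{-j/2}\omega^4$.

To control $\Lambda$, recall that $Y$ is exponential with mean $\la^{-1/2}$. For $y\in\R$, let $\E_y$ denote its law reweighted by $e^{-(y+Y)^2/2}$. Differentiation gives $\Lambda'(y)=y+\E_yY$ and $\Lambda''(y)=1-\Var_y(Y)$. The reweighted law is a unit-variance normal conditioned on a half-line, so $0\le\Lambda''\le1$ by~\eqref{eq:poincare}. At $y=0$ the weight is decreasing in $Y$, so $0\le\Lambda'(0)\le\E Y\le\eps$. Consequently,
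\[
|\Lambda'(y)|\le\eps+|y|,\qquad|\Lambda(y)|\le\eps|y|+y^2/2.
\]
The chain rule now gives $\|\nabla^j(\Lambda\circ v)\|\lesssim\eps^2d^{-j/2}\omega^8$ for $j=0,1,2$. With $g_4=b_4+\Lambda\circ v$ and $\eps\le\sqrt d$, this proves~\eqref{eq:gder}.

The cutoff $\chi(\|z\|^2/d)$ is even and is supported in $\{\omega\le\sqrt{24}\}$, which lies in the interior of $B$. Its $j$th derivative has norm $\mathcal O(d^{-j/2})$. The product rule gives the derivative bounds in~\eqref{eq:Vder}. Since $g_3$ is odd, only $g_4$ contributes to $\gamma(V)$, so $|\gamma(V)|\lesssim\eps^2$.

\subsection{Lower bound on the probability}
Here we do not assume $\eps^2\le d$. On $B_0$, the bounds~\eqref{eq:taylor} and $|b|\le\|z\|^2/12$ give
\[
|b_4|\lesssim\eps^2,\qquad|b|\lesssim\min\{d,\ \eps\sqrt d+\eps^2\}\lesssim\eps\sqrt d,\qquad|v|\le|\hat v|+|b|/\sqrt\la\lesssim\eps.
\]
Since $\la\kappa^2\ge4$, the event $D$ contains $(x(z),\phi(x(z))+y/\la)$ for all $z\in B_0$ and $y\in[0,1]$. Integrating $\pi$ over these points gives
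\[
p\ge\psorm\int_{B_0}\int_0^1e^{-b-y-(v+y/\sqrt\la)^2/2}\,dy\,d\gamma\gtrsim\psorm\,e^{-C\eps^2}\int_{B_0}e^{-g_3}\,d\gamma.
\]
As $g_3$ is odd, the last integral is at least $\gamma(B_0)\ge1/2$. With~\eqref{eq:p0}, this proves the first bound in~\eqref{eq:pbounds}.

\subsection{Gaussian tail estimate}
This calculation follows~\cite[Appendix~C]{WKT}. Let $\ell_*=d\log(\la/d)$. Since $\la/d\ge2$, we have $e^{\ell_*}\ge2^d$ and $e^{\ell_*}\ge(\la/d)2^{d-1}\ge\la$. Also
\[
(d+1)\Bigl(1+\log\frac\la{d+1}\Bigr)\le d+(d+1)\log\frac\la d\le3\ell_*,
\]
because $(d+1)\log(1+1/d)\ge1$ and $(2d-1)\log(2+2/d)\ge d$.

We have $\pi(E)=\Pp(\chi^2_{d+1}\ge\la+R^2/3)$. The Chernoff bound with parameter $\frac12(1-\frac{d+1}\la)\ge\frac14$ gives
\[
\log\pi(E)\le-\frac\la2+\frac{d+1}2\Bigl(1+\log\frac\la{d+1}\Bigr)-\frac{R^2}{12}\le-\frac\la2-\frac32\ell_*-2(1\vee\log\det H).
\]
By~\eqref{eq:p0} and~\eqref{eq:sorm},
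\[
\pi(E)/p_0\lesssim\sqrt\la\,e^{-3\ell_*/2}\le e^{-\ell_*}\le\min\{\la^{-1},2^{-d}\}.
\]
This completes the proof of Lemma~\ref{lma:geom}.\qed

\end{document}
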